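# Embedding observations in finite valued control actions: an exact threshold for slowly varying subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When control stations share real valued actions, they can embed their observations in those actions at negligible cost. We determine when finite valued actions achieve the same performance in Mahajan's model of coupled subsystems, in a slow limit. The finite alphabets and the sensors are fixed, local states change with probability $O(h)$ per step, actions influence the shared state only at order $h$, the discount factor is $1-h$, and $h\to0$. Each of two or more stations has at least two actions and may attach a cost-free label to its action. We assign to every sensor an integer index computed from its likelihood ratios. The gap between control sharing and one-step delayed observation sharing vanishes for every plant with the given sensors if and only if each station has at least as many labels as the index of its sensor. With only three local states, the index can equal the size of the observation alphabet. Moreover, for every $M$ and $k$ we construct a plant, with a sensor depending on $M$ and $k$, in which control sharing with $M$ labels is worse than $k$-step delayed sharing by at least $1/20$ of the cost range. In both lower bounds the local state changes at most once and the shared state is a periodic clock. Without a shared state, the gap always vanishes.

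## I. Introduction

### A. Motivation

Mahajan [1] studies subsystems whose dynamics are coupled only through the control actions and a shared state. Each control station observes its own subsystem and, one step later, the actions of the other stations. For real valued actions, Bismut [2] and Sandell and Athans [3] had shown that a station can hide its observation in an arbitrarily small perturbation of its action. Control sharing is then as good as one-step delayed sharing of observations. The starting point of [1] is that this device is unavailable for finite valued actions. In its place, [1] derives a dynamic program whose state, for noisy sensors, is a belief on each station's belief.

That one observation does not fit into one action need not imply a loss of performance. Suppose that the local states change about once in $1/h$ steps. Over such a period their trajectory has $O(\log(1/h))$ bits of entropy, while the actions can carry on the order of $1/h$ bits. One might therefore expect the embedding to be recovered as $h\to0$, by spreading short messages over time.

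In this paper we show that this expectation is false in general, and we identify exactly the sensors for which it is true. The lower bounds apply to every control sharing strategy, including the optimal ones computed by the dynamic program of [1].

### B. Literature overview

Most work on information sharing concerns the structure of optimal strategies. Examples include delayed sharing [4], periodic sharing [5], partial history sharing [6], and agents who pay to exchange their local states [7]. These results give dynamic programs, whereas our question is how the values of two information structures compare.

Communication through actions has also been studied directly. Wu, Chen, and Gündüz [8] characterize the trade-off between reward and the rate at which a controller can send a message through a Markov decision process. Chen and Gündüz [9] design implicit communication schemes for linear quadratic Gaussian control. In our problem no message is specified in advance, and the difficulty is to find what must be sent.

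The closest results that we know support the expectation described above. Rosenberg, Solan, and Vieille [10] show that patient players can exchange information about static independent states through public actions at negligible cost. Mei [11] shows that sensors with local memory and binary messages attain the centralized performance in quickest change detection, to first order. In neither model do the actions affect the hidden transitions. Our lower bounds rely on that effect.

Several of our tools are classical. The slow limit is the usual two-time-scale model for Markov chains [12]. Grouping observations by likelihood ratios is the construction of a minimal sufficient statistic [13], and regenerating an observation from such a statistic is Blackwell's comparison of experiments [14].

### C. Contributions of the paper

We give each action $M$ copies, called *labels*, that have the same effect on the dynamics and the cost. Labels are the finite counterpart of the small perturbations in [2], [3]. The case $M=1$ means that no free signaling is provided. For the slowly varying systems of Section II we prove the following.

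1. If each station has at least as many labels as the *index* of its sensor, then control sharing is asymptotically as good as one-step delayed sharing (Theorem 1). If there is no shared state, one label suffices for every sensor (Theorem 2).
2. If some station has fewer labels than its index, then there is a plant with these sensors for which the gap stays bounded away from zero (Theorem 3).
3. No number of labels works for all sensors, even approximately, and even against observation sharing with a long delay. Suitable plants have a gap of at least $1/20$ (Theorem 4).

Section II presents the model and the index. Section III gives the positive results in three steps. Section IV gives the converse, Section V gives the example with a fixed gap, and Section VI concludes.

### D. Notation

Upper case letters denote random variables and script letters denote their alphabets. Superscripts refer to subsystems and subscripts to time. We write $X_{1:t}=(X_1,\dots,X_t)$ and $\mathbf X_t=(X^1_t,\dots,X^n_t)$. A superscript $-i$ omits subsystem $i$. Constants in $O(\cdot)$ may depend on the plant, but not on $h$, the strategy, or the initial distribution.

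## II. Slowly varying subsystems with control sharing

### A. Model and problem formulation

*System components.* There are $n\ge2$ subsystems with local states $X^i_t$, and a shared state $Z_t$. Given $Z_1$, the initial local states are independent. Station $i$ chooses $U^i_t=(A^i_t,L^i_t)$, where $A^i_t\in\mathcal A^i$ with $|\mathcal A^i|\ge2$, and the label $L^i_t$ lies in $\{1,\dots,M_i\}$. All alphabets are finite.

*System dynamics.* Given the past, and current states and actions $(z,\mathbf x,\mathbf a)$, the next states are drawn independently, with
$$
\begin{aligned}
\mathbb P(X^i_{t+1}=x')&=h\,Q^i(x'\mid z,x^i,\mathbf a),\qquad x'\ne x^i,\\
\mathbb P(Z_{t+1}=z')&=P^0(z'\mid z)+h\,Q^0(z'\mid z,\mathbf a).
\end{aligned}\tag{1}
$$
We assume that these formulas define transition kernels for small $h$. A change of one local state is called a *jump*. The shared state may move quickly, but the actions influence it only weakly.

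*Observation model and information structures.* Station $i$ observes $Y^i_t$, drawn from $O^i(\cdot\mid X^i_t)$ with noise independent across stations and time. We call $O^i$ its *sensor*. Under *control sharing*,
$$
U^i_t=g^i_t(Z_{1:t},Y^i_{1:t},\mathbf U_{1:t-1}).
$$
Under *$k$-step delayed sharing*, $U^i_t$ may also depend on $\mathbf Y_{1:t-k}$.

*Cost and performance.* The per-step cost $c$ takes values in $[0,1]$. With $\beta=1-h$, the cost of a strategy is
$$
J_h=h\,\mathbb E\sum_{t\ge1}\beta^{t-1}c(Z_t,\mathbf X_t,\mathbf A_t)\in[0,1].
$$
This is a special case of the discounted partial observation model of [1]. A *plant* consists of all the above data except $h$, and is held fixed as $h\to0$.

Let $J^{\rm cs}_h$ and $J^{(k)}_h$ be the optimal costs under the two information structures. Clearly $J^{(k)}_h\le J^{\rm cs}_h$. Private or common randomization lowers neither cost, because one can fix a good realization of it.

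**Problem 1.** Given the sensors $O^i$ and the numbers $M_i$, decide whether $J^{\rm cs}_h-J^{(1)}_h\to0$ for every plant with these sensors and labels.

If $M_i\ge|\mathcal Y^i|$ for all $i$, the labels can carry the observations and the two costs are equal. The question is how much slowness saves.

### B. The index of a sensor

We call $O(\cdot\mid x)$ the *law* of the state $x$. A state is *aliased* if another state has the same law.

**Definition 1.** Let $p$ be the law of some state. Two symbols $y,y'$ in the support of $p$ are *$p$-equivalent* if
$$
\frac{O(y\mid x)}{p(y)}=\frac{O(y'\mid x)}{p(y')}\qquad\text{for every aliased state }x.
$$
The *index* $\iota(O)$ is the largest number of $p$-equivalence classes, over all such $p$.

Some examples follow.

1. If distinct states have distinct laws, then $\iota(O)=1$, however noisy the sensor is. This includes the full observation model of [1].
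2. If the observation is a deterministic function of the state, then $\iota(O)=1$.
3. Suppose that a subsystem is either healthy or has one of two faults. The healthy state has law $p$, with full support, and both faults have law $q$. Then $\iota(O)$ is the number of distinct values of $q(y)/p(y)$. If these values are all different, then $\iota(O)=|\mathcal Y|$.

We write $\rho<1$ for an upper bound on $\sum_y\sqrt{p(y)q(y)}$ over pairs of distinct laws of the same sensor. We use the following standard bound. If two product distributions assign distinct laws to at least $m$ coordinates, then, under either one, the other has at least as large a likelihood with probability at most $\rho^m$.

## III. Main result when there are enough labels

We proceed in three steps.

1. Add an oracle that periodically announces the law of each local state.
2. Show that, given the oracle, each observation can be replaced by its equivalence class at vanishing cost.
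3. Replace the oracle by occasional signaling, and send the equivalence classes as labels.

### Step 1: A problem with an oracle

Let $\ell=\lceil h^{-1/2}\rceil$. Block $b\ge0$ consists of the times $b\ell+1,\dots,(b+1)\ell$. Its *profile* $\mathbf p_b=(p^1_b,\dots,p^n_b)$ lists the laws of the local states at time $b\ell+1$. The *aided problem* has one-step delayed sharing and, in addition, $\mathbf p_b$ is announced at the start of block $b$.

Let $\alpha^g(z,\mathbf x)\in[0,1]$ be the cost of an aided strategy $g$ from the initial state $(z,\mathbf x)$. If $\mathbf X_1$ has distribution $\xi$, the optimal cost is
$$
V(z,\xi)=\min_g\sum_{\mathbf x}\xi(\mathbf x)\,\alpha^g(z,\mathbf x).\tag{2}
$$
The minimum exists because the alphabets are finite and the cost is discounted.

**Definition 2.** A distribution $\xi$ is *aligned* if $\xi=\xi^1\otimes\dots\otimes\xi^n$ and, for each $i$, all states in the support of $\xi^i$ have the same law.

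The conditional distribution $\xi_1$ of $\mathbf X_1$ given $(Z_1,\mathbf p_0)$ is aligned. The oracle can be ignored, so
$$
\mathbb E\,V(Z_1,\xi_1)\le J^{(1)}_h.\tag{3}
$$

### Step 2: Discarding the irrelevant part of the observations

The *$p$-cells* are the $p$-equivalence classes, together with the singletons outside the support of $p$. The *reduced problem* is the aided problem in which each observation $Y^i_t$ in block $b$ is replaced by its $p^i_b$-cell. Let $\hat V$ be its value function.

At the start of a block, all earlier data are common to the stations. These data determine the past actions, so their likelihood factors over the subsystems, as in the conditional independence results of [1]. Hence an aligned prior leads to an aligned posterior $\xi'$ at the start of the next block. On aligned distributions, $\hat V=\mathcal T\hat V$, where
$$
(\mathcal Tf)(z,\xi)=\min_\gamma\mathbb E\Big[h\sum_{t=1}^{\ell}\beta^{t-1}c(Z_t,\mathbf X_t,\mathbf A_t)+\beta^\ell f(Z_{\ell+1},\xi')\Big]
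$$
and $\gamma$ ranges over reduced strategies for one block.

**Lemma 1.** For aligned $\xi$, we have $(\mathcal TV)(z,\xi)\le V(z,\xi)+O(h^2\ell^2)$.

See Appendix A for the proof. The idea is that the cells keep all the information about a jump into an aliased state. After a jump into any other state, the oracle reveals that state.

**Proposition 2.** For aligned $\xi$, we have $\hat V(z,\xi)\le V(z,\xi)+O(h\ell)$.

*Proof.* Let $\Delta$ be the supremum of $\hat V-V$ over all $z$ and aligned $\xi$. Write $\hat V-V=(\mathcal T\hat V-\mathcal TV)+(\mathcal TV-V)$. Lemma 1 gives $\Delta\le\beta^\ell\Delta+O(h^2\ell^2)$, and $1-\beta^\ell\ge h\ell/2$ for small $h$. ∎

### Step 3: Removing the oracle

A station can estimate the law of its state from a short run of observations and announce it with a few actions. While that law is unchanged, only $\iota(O^i)$ or fewer cells can occur, so they fit in the labels. After a change, the stations retransmit the affected observations in full.

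**Proposition 3.** If $M_i\ge\iota(O^i)$ for all $i$, then $J^{\rm cs}_h\le\mathbb E\,\hat V(Z_1,\xi_1)+o(1)$.

See Appendix B for the proof. Since $h\ell\to0$, Propositions 2 and 3 and inequality (3) give the following.

**Theorem 1 (Sufficiency).** If $M_i\ge\iota(O^i)$ for all $i$, then $J^{\rm cs}_h-J^{(1)}_h\to0$ for every plant of Section II with these sensors and labels.

Without a shared state, Step 2 can discard the observations altogether.

**Theorem 2 (No shared state).** If $\mathcal Z$ has one element, then $J^{\rm cs}_h-J^{(1)}_h\to0$ for every plant of Section II, with arbitrary sensors and even with $M_1=\dots=M_n=1$.

See Appendix C for the proof.

## IV. Main result when there are too few labels

### A. A family of plants

There are two stations. Station 1 has the sensor. Station 2 has a trivial local state and controls the transitions of subsystem 1.

Subsystem 1 starts in state $0$, which has law $p$. It also has absorbing states $(j,\sigma)$, with $j\in\{1,\dots,r\}$ and $\sigma=\pm1$. Both states $(j,\pm1)$ have law $q_j$, and $p,q_1,\dots,q_r$ are distinct. We think of $j$ as a fault and of $\sigma$ as its type.

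Station 1 has $\mathcal A^1=\{0,1\}$. Station 2 chooses a pair $A^2_t=(w,e)$. The *setting* $w$ lies in a finite set $\mathcal W\subset[-1,1]^r$, and the *estimate* $e$ lies in a finite set $\mathcal E$.

The shared state is a clock that divides time into rounds of length $N=2s+2k$. A round consists of $s$ idle steps, a first window of $k$ steps, a second window of $k$ steps, and $s$ more idle steps. Let $\lambda>0$. State $0$ can be left at two points of each round.

- *Early jump.* Just before the first window, the state moves to $(j,+1)$ with probability $\lambda h$, for each $j$.
- *Late jump.* Just after the second window, it moves to $(j,\sigma)$ with probability $\lambda h(1+\sigma w_j)/2$. Here $w$ is the setting chosen at the last step of that window.

In state $(j,\sigma)$ the per-step cost is $d(\sigma,e)\ge0$. In state $0$ it is $\lambda\theta A^1_t$, with $\theta\ge0$, plus $\lambda\varphi(w)\ge0$ at the last step of the second window. If necessary, we divide all costs by a constant at the end to bring them into $[0,1]$.

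Let $y$ and $y'$ be the observation strings in the two windows. Write $p(y,y')$ and $q_j(y,y')$ for their probabilities under the product laws. A *rule* is a map $w(y,y')$ into $\mathcal W$. Put
$$
\bar d(v,e)=\tfrac{1+v}2\,d(+1,e)+\tfrac{1-v}2\,d(-1,e),
$$
and define
$$
G(w)=\sum_{y,y'}\Big[p(y,y')\,\varphi(w(y,y'))+\sum_{j=1}^r\min_{e\in\mathcal E}\big\{q_j(y,y')\,d(+1,e)+p(y,y')\,\bar d(w_j(y,y'),e)\big\}\Big].\tag{4}
$$
Up to scaling, this is the cost of one round when station 2 later learns the fault and its round, but not whether the jump was early or late.

Fix a deterministic control sharing strategy, a round, and the observations before its first window. These determine a rule $w$. They also determine the probability $\pi$, under $p(y,y')$, that $A^1_t=1$ somewhere in the two windows. We call such a pair $(w,\pi)$ *attainable*.

**Lemma 4.** Suppose that $G(w)+\theta\pi\ge G_0$ for every attainable pair. Let $w^*$ be a rule that depends only on $y$. Then
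$$
\liminf_{h\to0}\big(J^{\rm cs}_h-J^{(k)}_h\big)\ge\frac{\lambda}{N+2r\lambda}\Big(G_0-G(w^*)-2r\,\varepsilon_s\max d\Big),\qquad \varepsilon_s=\frac{3r\rho^s}{1-\rho^s}.
$$

See Appendix D for the proof.

### B. Necessity of the index

**Theorem 3 (Necessity).** If $M_i<\iota(O^i)$ for some $i$, then there is a plant of Section II with the given sensors and labels such that
$$
\liminf_{h\to0}\big(J^{\rm cs}_h-J^{(1)}_h\big)>0.
$$
In this plant at most one jump ever occurs, and the shared state is a periodic clock.

*Proof.* Assume $i=1$. Give every other subsystem a known constant state, and let the actions of stations $3,\dots,n$ have no effect. The observations of stations $2,\dots,n$ are then independent noise, which cannot lower the cost. So it suffices to consider the two-station plants above.

Let $0$ be a state whose law $p$ attains the maximum in Definition 1. Let $q_1,\dots,q_r$ be the distinct laws of aliased states, other than $p$. Since $\iota(O^1)\ge2$, we have $r\ge1$. For each $j$, choose two states with law $q_j$ and call them $(j,\pm1)$. The remaining states are never visited. Take
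$$
k=\lambda=\theta=1,\qquad d(\sigma,e)=(\sigma-e)^2,\qquad\varphi(w)=2\sum_jw_j^2.
$$
For $y,y'$ in the support of $p$, define
$$
R_j(y,y')=\frac{q_j(y)q_j(y')}{p(y)p(y')},\qquad
f_j(y)=\sum_{y'}p(y')\frac{R_j(y,y')}{1+R_j(y,y')},\qquad
w^*_j(y)=\frac{f_j(y)}{1+f_j(y)}.
$$
Unless $q_j$ vanishes on the support of $p$, the number $w^*_j(y)$ is a strictly increasing function of $q_j(y)/p(y)$. Hence two symbols have the same vector $w^*$ exactly when they are $p$-equivalent.

Let $\mathcal W$ be the set of these $\iota(O^1)$ vectors, and extend $w^*$ arbitrarily outside the support of $p$. Let $\mathcal E\subset[0,1]$ consist of $1$ and all the numbers $(R_j+w_j)/(R_j+1)$ with $w\in\mathcal W$. Then $\max d\le4$.

The terms of (4) with $p(y,y')=0$ do not depend on the rule. For the others, the minimum over $e$ equals
$$
p(y,y')\Big[R_j+1-\frac{(R_j+w_j)^2}{R_j+1}\Big].
$$
Consider a rule that depends only on $y$. Sum over $y'$ and add the term $2w_j^2$ from $\varphi$. The part that depends on $w_j$ is $p(y)\big[(1+f_j)w_j^2-2f_jw_j\big]$. Therefore
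$$
G(w)-G(w^*)=\sum_yp(y)\sum_j\big(1+f_j(y)\big)\big(w_j(y)-w^*_j(y)\big)^2.\tag{5}
$$

Let $p_{\min}$ be the smallest positive value of $p$. Let $\delta_0$ be the smallest squared distance between distinct points of $\mathcal W$, and put $\delta=p_{\min}\min\{1,\delta_0\}$.

Since $k=1$, an attainable rule depends on $(y,y')$ only through the action of station 1 in the first window. That action is a function of $y$, so (5) applies. There are two cases.

- If $A^1=1$ for some $y$ in the support of $p$, then $\pi\ge p_{\min}$.
- Otherwise the rule takes at most $M_1<|\mathcal W|$ values on that support. It therefore differs from $w^*$ there, and (5) is at least $p_{\min}\delta_0$.

Thus Lemma 4 holds with $G_0=G(w^*)+\delta$. The number $\delta$ does not depend on $s$, so we may choose $s$ with $8r\varepsilon_s\le\delta/2$. ∎

Theorems 1 and 3 solve Problem 1. For the three-state sensor of Section II-B with distinct likelihood ratios, they show that $|\mathcal Y|$ labels are needed in the worst case. For this sensor, slowness does not save a single label.

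## V. An example: a gap that does not shrink with the number of labels

The gap in Theorem 3 may be small, and its proof uses the fact that an observation is needed at the very next step. The following example has neither limitation.

**Theorem 4.** For all integers $M,k\ge1$, there is a two-station plant of Section II with $M_1=M_2=M$ such that
$$
\liminf_{h\to0}\big(J^{\rm cs}_h-J^{(k)}_h\big)\ge\frac1{20}.
$$
The alphabets and the sensor depend on $M$ and $k$. At most one jump ever occurs, the shared state is a periodic clock, and the actions of station 1 affect neither the dynamics nor the cost.

### A. The model

We use the family of Section IV-A. There are $r$ components, each of which emits occasional heartbeats, so $\mathcal Y^1=\{0,1\}^r$. Under $p$ the coordinates are independent, and each equals $0$ with probability $2^{-1/k}$. Under $q_j$, coordinate $j$ is always $0$ and the others are unchanged.

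Take $\mathcal W=\{\pm1\}^r$, $\mathcal E=\{\pm1\}$, $\theta=0$, $\varphi=0$, and
$$
d(+1,+1)=\tfrac14,\qquad d(-1,-1)=0,\qquad d(\sigma,-\sigma)=1.
$$
A fault of type $-1$ is thus the cheaper one, provided that it is not mistaken for type $+1$.

### B. Proof of Theorem 4

Let $B_j$ and $B'_j$ be the indicators that component $j$ is silent throughout the first and the second window, respectively. Under $p$, these are $2r$ independent fair bits, and
$$
R_j:=\frac{q_j(y,y')}{p(y,y')}=4B_jB'_j.
$$
After division by $p(y,y')$, the minimum in (4) equals $(R_j+1)/4$ if $w_j=+1$. If $w_j=-1$, it equals $\min\{R_j/4+1,R_j\}=R_j/4+B_jB'_j$. Since $\mathbb E_pR_j=1$,
$$
G(w)=\frac r2-\mathbb E_p\sum_{j:\,w_j=-1}\Big(\frac14-B_jB'_j\Big).\tag{6}
$$

Let $w^*_j=-1$ exactly when $B_j=0$. This rule depends only on $y$, and (6) gives $G(w^*)=3r/8$.

An attainable rule is determined by the actions of station 1 in the two windows, so it takes at most $K=(2M)^{2k}$ values. For each fixed value, the sum in (6) has at most $r$ independent centered terms, each with range of length one. By Hoeffding's lemma, the maximum of $K$ such sums has expectation at most $\sqrt{r\ln K/2}$ [15, Ch. 2]. We may therefore take
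$$
G_0=\frac r2-\sqrt{rk\ln(2M)}.
$$

Choose $r\ge10^4k\ln(2M)$, then $s$ with $\varepsilon_s\le1/400$, and finally $\lambda=10N/r$. All costs already lie in $[0,1]$. Lemma 4 gives a gap of at least
$$
\frac{10}{21}\Big(\frac18-\frac1{100}-\frac1{200}\Big)>\frac1{20}.\qquad∎
$$

## VI. Discussion and conclusion

For slowly varying subsystems with fixed sensors, the index is exactly the number of free symbols that the embedding of [2], [3] needs in the worst case.

The entropy of the state is a poor guide to this number because of the dual effect of control. In Section V, a heartbeat of component $j$ changes the probability of a fault by only $O(h)$. But it also certifies that no early fault of that component has occurred, so a late fault in the same round will be recognized as late. Using this certificate saves order $h$ per round, and there are order $1/h$ relevant rounds. Station 2 therefore needs a steady flow of information about the sensor noise, although the state almost never changes.

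The shared state is introduced in [1] as a minor extension that leaves the derivation of the dynamic program unchanged. For the present question it is decisive, as Theorems 2 and 3 show. The conditional independence on which [1] rests is also used in Lemma 1. It ensures that, up to second order, the timing of a jump in one subsystem reveals nothing about the others.

Our characterization is a worst-case statement over plants, and a particular plant may need fewer labels. We have not determined the best rate of convergence in Theorem 1, nor whether the constant in Theorem 4 can be brought close to one.

## Appendix A: Proof of Lemma 1

Let $\mathbf p$ be the profile of $\xi$. Write $Z'$, $\mathbf X'$ and $\mathbf p'$ for the states and the profile at time $\ell+1$, and $C$ for the discounted cost of the first block. Note that $C\le h\ell$.

An optimal aided strategy consists of a strategy $\gamma$ for the first block and a continuation $g(\Omega)$, selected by the data $\Omega=(Z_{1:\ell+1},\mathbf Y_{1:\ell},\mathbf p')$. Thus
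$$
V(z,\xi)=\mathbb E\big[C+\beta^\ell\alpha^{g(\Omega)}(Z',\mathbf X')\big].\tag{7}
$$
Now take any reduced strategy for one block, possibly with common randomness. Let $\hat g$ be any aided strategy selected by the reduced data and that randomness. By (2),
$$
(\mathcal TV)(z,\xi)\le\hat{\mathbb E}\big[C+\beta^\ell\alpha^{\hat g}(Z',\mathbf X')\big],\tag{8}
$$
where $\hat{\mathbb E}$ refers to the reduced strategy. We make choices for which the right sides of (7) and (8) nearly agree.

*The first block.* Using common randomness, draw $\hat Y^i_t$ from $p^i$ conditioned on the observed cell. If the cell is a singleton outside the support, let $\hat Y^i_t$ be its element. Run $\gamma$ on these symbols, and let $\hat\Omega$ be the resulting data.

Suppose that the law $q$ of $X^i_t$ equals $p^i$ or is the law of an aliased state. Then $q/p^i$ is constant on each equivalence class $S$. For $y\in S$, the probability that $\hat Y^i_t=y$ is therefore $q(S)p^i(y)/p^i(S)=q(y)$. The same holds trivially outside the support of $p^i$. Hence the aided and reduced systems can be coupled to agree until some subsystem has jumped into a non-aliased state.

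*The continuation.* For a non-aliased state $x$ of subsystem $i$, let $\xi^{i,x}$ be $\xi$ with its $i$-th factor replaced by the point mass at $x$. Suppose that $\mathbf p'$ differs from $\mathbf p$ exactly in coordinate $i$, and that the new law there is that of $x$. In this case let $\hat g$ be optimal for $(Z',\xi^{i,x})$. In all other cases let $\hat g=g(\hat\Omega)$.

*Comparison.* Blocks with no jump, or with a single jump into an aliased state, contribute equally to (7) and (8). Blocks with two or more jumps have probability $O(h^2\ell^2)$.

It remains to consider the event $F$ that there is exactly one jump, and that it takes subsystem $i$ to the non-aliased state $x$. This event has probability $O(h\ell)$, so $C$ contributes $O(h^2\ell^2)$ on it.

Fix a path of $X^i$ and a value $\omega$ of the data. In either system, the probability that these occur while $\mathbf X^{-i}$ stays at $\mathbf x^{-i}$ has the form
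$$
\xi^{-i}(\mathbf x^{-i})\,\big(1-O(h\ell)\big)\,\Phi(\text{path},\omega).
$$
The middle factor is the probability that the other subsystems do not jump. The factor $\Phi$ does not depend on $\mathbf x^{-i}$, because $\xi$ is aligned and $\omega$ determines the actions. On $F$ we may therefore replace $\alpha(Z',\mathbf X')$ by its average under $\xi^{i,x}$, at an expected error of $O(h^2\ell^2)$. In (7) this average is at least $V(Z',\xi^{i,x})$, and in (8) it equals $V(Z',\xi^{i,x})$.

Finally, for each $z'$, the probabilities of $F\cap\{Z'=z'\}$ in the two systems differ by $O(h^2\ell^2)$. Indeed, the systems agree up to the first jump, which occurs with probability $O(h\ell)$. Afterwards, by (1), they can be coupled so that another jump or a disagreement of the shared states has conditional probability $O(h\ell)$. Summing over $i$ and $x$ proves the lemma. ∎

## Appendix B: Proof of Proposition 3

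Fix an optimal reduced strategy. Let $m=\lceil h^{-1/4}\rceil$, and let $B\ge1$ be a number of bits sufficient to name any law or observation symbol. Each station uses two fixed elements of $\mathcal A^i$ to send bits. In block $b$ the stations act as follows.

1. Station $i$ computes a maximum likelihood estimate $\hat p^i_b$ of its law from the first $m$ observations of the block. It sends this estimate in the next $B$ steps.
2. If $b\ge1$, its label at each step names the $\hat p^i_{b-1}$-equivalence class of $Y^i_t$. This is possible because $M_i\ge\iota(O^i)$.
3. If $b=0$ or $\hat{\mathbf p}_b\ne\hat{\mathbf p}_{b-1}$, all stations send their raw observations from block $b$ and from the preceding block, if there is one. They do so during blocks $b+1,\dots,b+3B$, in the steps not used by item 1. There is enough room when $\ell\ge3B$.
4. At all other steps, $A^i_t$ follows the reduced strategy. The stations use the announced estimates as the past profiles and $\hat{\mathbf p}_{b-1}$ as the current one. They read past cells from the raw observations where these have been sent, and from the labels otherwise.

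Cases left undefined, and conflicts between transmissions, are settled in any fixed way. This defines a control sharing strategy.

Consider a *reference system* driven by the reduced strategy with the true oracle, and call its actions $\bar{\mathbf A}_t$. Let $\mathbf A_t$ be the actions that the above protocol would produce from the same shared states and observations. Fix $K\ge1$, let $H=\lceil K/h\rceil$, and let $D$ count the times $t\le H$ at which $\mathbf A_t\ne\bar{\mathbf A}_t$.

Call a run *regular* if the following hold in the blocks that meet $[1,H]$.

- No jump occurs in the first $m$ steps of a block.
- No jump occurs in the first $3B+3$ blocks, and any two jumps are more than $3B+3$ blocks apart.
- All estimates $\hat{\mathbf p}_b$ are correct.

The probability of an irregular run is
$$
O(Km/\ell)+O(Kh\ell)+O(H\rho^m)=o(1).
$$

Consider a regular run. If $b\ge1$ and no law changes in blocks $b-1$ and $b$, then the labels of block $b$ name the true cells. If a law changes in block $b-1$, then $\hat{\mathbf p}_b\ne\hat{\mathbf p}_{b-1}$. Item 3 then makes the cells of blocks $b-1$ and $b$ known to all stations before the next jump. Block 0 is repaired in the same way.

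Consequently, $\mathbf A_t=\bar{\mathbf A}_t$ except at the $B$ announcement steps of each block, and in at most $3B+3$ blocks at the start and at each jump. The expected number of jumps is $O(K)$, so
$$
h\,\mathbb ED=O(K/\ell)+O(Kh\ell)+O(K)\,\mathbb P(\text{irregular})=o(1).
$$

Now couple the reference system with the system driven by the protocol, so that their states and observations coincide for as long as possible. By (1), they can separate only at a step with $\mathbf A_t\ne\bar{\mathbf A}_t$, and then with probability $O(h)$. Each such step also changes the cost directly by at most $h$. The two costs therefore differ by at most $O(h)\,\mathbb ED+\beta^H$. Since $\beta^H\le e^{-K}$, it suffices to let $h\to0$ and then $K\to\infty$. ∎

## Appendix C: Proof of Theorem 2

Redefine the reduced problem so that the stations see only the profiles. Appendix B then applies with item 2 omitted, and needs no labels. Proposition 2 uses only Lemma 1. So it suffices to prove Lemma 1 for this problem when there is no shared state.

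Let $\gamma$ and $g(\cdot)$ be as in (7). Using common randomness, draw fictitious observations $\hat{\mathbf Y}_{1:\ell}$ independently from the profile $\mathbf p$, and compute the actions $\hat{\mathbf A}_{1:\ell}$ that $\gamma$ takes on them. Draw $\tau$ uniformly from $\{1,\dots,\ell\}$, and apply the single action $\hat{\mathbf A}_\tau$ throughout the block. If the next profile $\mathbf p'$ differs from $\mathbf p$, redraw $\hat{\mathbf Y}_{\tau+1:\ell}$ from $\mathbf p'$. Continue with $\hat g=g(\hat{\mathbf Y}_{1:\ell},\mathbf p')$.

Condition on $\mathbf X_1=\mathbf x$. In both systems, the expected cost of the block is $h\sum_t\mathbb E\,c(\mathbf x,\hat{\mathbf A}_t)+O(h^2\ell^2)$.

For $\mathbf x'$ that differs from $\mathbf x$ in one coordinate, let $Q(\mathbf x'\mid\mathbf a)$ be the corresponding rate in (1). Let $\bar Q(\mathbf a)$ be the sum of these rates. For a string $\mathbf y_{1:\ell}$, let $\mathbf a_t$ be the action of $\gamma$ at time $t$, which depends only on $\mathbf y_{1:t}$.

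In the aided system, the joint distribution of $(\mathbf X',\mathbf Y_{1:\ell})$ is, up to $O(h^2\ell^2)$ in total variation,
$$
\begin{cases}
\mathbf p(\mathbf y_{1:\ell})\Big(1-h\sum_{t=1}^\ell\bar Q(\mathbf a_t)\Big)&\text{at }\mathbf X'=\mathbf x,\\[6pt]
h\sum_{t=1}^\ell Q(\mathbf x'\mid\mathbf a_t)\,\mathbf p(\mathbf y_{1:t})\,\mathbf p'(\mathbf y_{t+1:\ell})&\text{at }\mathbf X'=\mathbf x'.
\end{cases}
$$
Here $\mathbf p(\cdot)$ and $\mathbf p'(\cdot)$ are the product laws for the profiles of $\mathbf x$ and $\mathbf x'$.

In the reduced system, given $\tau=t$ and the initial fictitious string, the block ends in $\mathbf x'$ with probability $h\ell\,Q(\mathbf x'\mid\mathbf a_t)+O(h^2\ell^2)$. Averaging over $\tau$ gives the same expressions for $(\mathbf X',\hat{\mathbf Y}_{1:\ell})$. Hence the right sides of (7) and (8) differ by $O(h^2\ell^2)$. ∎

## Appendix D: Proof of Lemma 4

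The probability of each fault $j$ does not depend on the actions. So, given that the state is still $0$, the observations so far are independent with law $p$. Define
$$
\kappa_\nu=\big(\beta^N(1-r\lambda h)^2\big)^{\nu-1},\qquad\text{so that}\qquad h\sum_{\nu\ge1}\kappa_\nu\to\frac1{N+2r\lambda}.\tag{9}
$$
Charge to round $\nu$ the costs incurred in state $0$ during that round, and all costs that follow a jump in that round.

Fix a deterministic strategy. Let $\eta$ denote the observations before the first window of round $\nu$, and let $(w,\pi)$ be the pair that they determine. The charge from state $0$ is at least
$$
\lambda h\kappa_\nu\big(\mathbb E_p[\varphi(w)+\theta\pi]-O(h)\big).\tag{10}
$$
If station 1 never uses $A^1=1$, this holds with equality up to $O(h^2\kappa_\nu)$.

Fix $j$ and a time $t>\nu N$. Let $\zeta$ denote the observations after the second window, up to time $t$. They are independent with law $q_j$, whether the jump was early or late. The estimate $e_t$ is a function of $(\eta,y,y',\zeta)$. The expected cost at time $t$, on the event that fault $j$ occurs in round $\nu$, is therefore
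$$
(1-r\lambda h)^{2\nu-2}\,\lambda h\;\mathbb E_{\eta,\zeta}\sum_{y,y'}\Big[q_j(y,y')\,d(+1,e_t)+(1-r\lambda h)\,p(y,y')\,\bar d(w_j,e_t)\Big].\tag{11}
$$
The weights $h\beta^{t-1}$ of these times sum to $\beta^{\nu N}$.

*Control sharing.* Minimize over $e_t$ inside the sum in (11), sum over $j$ and $t$, and add (10). The charge to round $\nu$ is at least
$$
\lambda h\kappa_\nu\big(\mathbb E_\eta[G(w)+\theta\pi]-O(h)\big)\ge\lambda h\kappa_\nu\big(G_0-O(h)\big).
$$
By (9), $\liminf J^{\rm cs}_h\ge\lambda G_0/(N+2r\lambda)$.

*Delayed sharing.* Station 1 always uses $A^1=0$. Station 2 uses the setting $w^*(y)$, which is available because the first window ends $k$ steps before the setting is chosen.

To choose $e_t$, station 2 considers the rounds completed by time $t-k$. From their idle observations alone, it computes a maximum likelihood estimate $(\hat\nu,\hat\jmath)$ of the round and the fault. It then uses the estimate $e$ that attains the minimum in (4) for fault $\hat\jmath$, rule $w^*$, and the window observations of round $\hat\nu$.

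Suppose that the true pair is $(\nu,j)$ and that $t\ge\nu N+k$. The idle observations have the same product law after an early jump and after a late one. Any other pair $(\nu',j')$ assigns a different law to at least $s\max\{1,|\nu-\nu'|\}$ of them. Hence the error probability is at most
$$
r\Big(\rho^s+2\sum_{u\ge1}\rho^{su}\Big)\le\varepsilon_s.
$$

Given that round $\nu$ starts in state $0$, a jump occurs in it with probability at most $2r\lambda h$. The steps between that jump and time $\nu N+k$ contribute $O(h^2\kappa_\nu)$. By (10) and (11), the charge to round $\nu$ is thus at most
$$
\lambda h\kappa_\nu\big(G(w^*)+2r\,\varepsilon_s\max d+O(h)\big).
$$
Summing over $\nu$ with (9), and subtracting from the bound for control sharing, proves the lemma. ∎
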